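# Training Overparametrized Neural Networks in Almost Input-Size Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network needs about $n$ neurons to fit $n$ worst-case separated points in $\mathbb R^d$, so even one forward pass appears to take quadratic time. Existing fast training algorithms reduce the cost of an iteration, but they still pay for at least one such pass. We show that this barrier disappears when the neurons are initialized along a random lattice instead of independently.

Fix any $\gamma>0$ and any constant separation. We train a network of width $\tilde O(n^{1+\gamma}/\epsilon^2)$ to relative error $\epsilon$ in **total** time $\tilde O(n^{1+\gamma}d/\epsilon^2)$. Every neuron starts as a standard Gaussian vector, and the output approximates the limit of stochastic gradient descent (SGD). For high accuracy, we run SGD itself at width $\tilde O(n^{1+\gamma})$ in total time $\tilde O(n^{1.5+\gamma}d)$, with polylogarithmic dependence on $1/\epsilon$. On Boolean inputs an integer initialization improves this to $\tilde O(n^{1+\gamma}d)$. The algorithms use neither sparse activations nor fast matrix multiplication.

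## 1 Introduction

The cost of training a neural network is usually split into the number of iterations and the cost per iteration. For a two-layer ReLU network with $m$ neurons and $n$ data points in $\mathbb R^d$, van den Brand, Peng, Song and Weinstein [BPSW21] showed that $O(\log(1/\epsilon))$ Gauss–Newton iterations suffice, each costing $\tilde O(mnd+n^3)$.

Later work made iterations sublinear in $m$ by shifting the ReLU so that few neurons fire [SYZ21, DHSWZ22, ALSZZ23]. Our starting point is the algorithm of Deng, Hu, Song, Weinstein and Zhuo [DHSWZ22]. It spends $O(mnd)$ time on initialization and $\tilde O(m^{0.76}n^2d+n^3)$ per iteration. Its analysis requires width about $(n^{12}/\delta^4)^{25}$, where $\delta$ is the separation of the data. In another direction, Munteanu, Omlor, Song and Woodruff [MOSW22] reduced the width to $\tilde O(n^2/\lambda^2)$ by initializing neurons in identical pairs. Here $\lambda$ is the least eigenvalue of the neural tangent kernel (NTK) matrix.

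Both approaches aim to reduce total training time, and both meet a quadratic barrier. Interpolation needs $m=\tilde\Omega(n)$ in the worst case, and there are then $\tilde\Omega(n^2)$ neuron–input pairs. Under the Strong Exponential Time Hypothesis, computing one gradient of such a network with arbitrary weights takes $n^{2-o(1)}$ time [BIS17]. NTK sketches [ZHASKS21] need $\Omega(n)$ features per point in order to interpolate. Subquadratic kernel matrix–vector products such as [IKSW25] are approximate and assume sparsity.

We ask whether gradient training can take about as long as reading the data. It can, if the initialization is chosen for that purpose.

**Theorem 1.1 (Main result, informal).** *Fix $\gamma\in(0,0.1)$. Consider any $n$ unit vectors in $\mathbb R^d$ that are $\delta$-separated, with any bounded labels. For each row below there is a data-independent random initialization from which SGD converges to zero loss. An algorithm outputs explicit weights that have relative training error at most $\epsilon$ and lie within relative distance $\epsilon$ of the limit of SGD.*

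| Part | Inputs | Each initial neuron | Width $m$ | Total time |
|---|---|---|---|---|
| 1 | real | $\mathcal N(0,I_d)$ | $\tilde O(n^{1+\gamma}\delta^{-1}\epsilon^{-2})$ | $\tilde O(n^{1+\gamma}d\,\delta^{-2}\epsilon^{-2})$ |
| 2 | real | $\mathcal N(0,I_d)$ | $\tilde O(n^{1+\gamma}\delta^{-1})$ | $\tilde O(n^{1.5+\gamma}d\,\delta^{-1.5})$ |
| 3 | Boolean | scaled integer vector, with a bias | $\tilde O(n^{1+\gamma}\delta^{-2})$ | $\tilde O(n^{1+\gamma}d\,\delta^{-8})$ |

*The times include initialization and writing the output. Parts 2 and 3 compute the SGD iterates themselves, up to a numerical error that enters the time polylogarithmically. One step costs $\tilde O(\sqrt m\,d)$ in Part 2 (expected and amortized), and $\tilde O(n^\gamma d\,\delta^{-4})$ in Part 3. Part 1 succeeds with probability $0.9$, and the others with probability $1-O(n^{-2})$.*

To our knowledge, no earlier analysis of gradient training on worst-case separated data gives total time $o(n^2)$.

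**Remark 1.2 (Optimality).** The input has size $nd$. For constant $\delta$, the time is within a factor $\tilde O(n^\gamma)$ of this in Part 3, and also in Part 1 when $\epsilon$ is constant. The width is optimal up to the same factor. Indeed, $n$ separated points can lie in a subspace of dimension $d'=O(\log n)$. The predictions are then a Lipschitz function of $md'$ numbers, so fitting all bounded labels requires $md'\ge n$.

**Remark 1.3 (Scope).** The neurons are correlated, and we claim nothing for independent initialization. As in [COB19, Dan20, MOSW22], we pair the neurons and use a large output scale, so training is in the lazy regime. For real inputs we obtain almost-linear time and high accuracy separately, but not together.

**Key Insight: Dense Activations Can Be Sparse in Frequency.** About half of our neurons fire on each input. However, the neurons are indexed by an arithmetic progression on a torus. As a function of this index, the activation pattern of an input is concentrated on few Fourier frequencies. Its gradient can therefore be handled without visiting most neurons.

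Structured random weights appear in Fastfood [LSS13], which saves on the factor $d$ but still visits all neuron–input pairs. Hertrich [Her24] combines one-dimensional projections with Fourier transforms for kernel sums. Sorting a one-dimensional projection also gives an interpolating network [ZBHRV17], but that construction is data-dependent and says nothing about gradient training. Fourier-based constructions with small weights appear in [BELM20]. We use lattice Fourier transforms [KPV15], nonuniform Fourier transforms [DR93, AD96], multipole expansions [GR87], and lattice point counting [Bar94].

**Roadmap.** Section 2 defines the model and the initializations. Section 3 outlines the techniques. Sections 4 and 5 analyze convergence and running time, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

Fix $k=\lceil14/\gamma\rceil$. Constants may depend on $k$, the number $n$ is sufficiently large in terms of $k$, and $\delta,\epsilon\in(0,1]$. We write $\zeta$ for a numerical accuracy. The notation $\tilde O$ hides powers of $\log(nm/(\delta\epsilon\zeta))$, with exponents depending on $k$.

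Let $\mathsf e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Let $\mathcal C=[-\frac12,\frac12)^k$, and let $\{v\}\in\mathcal C$ be the representative of $v$ modulo $\mathbb Z^k$. The entrywise matrix product is $\circ$. We count real arithmetic operations, elementary functions, random samples and roundings of polynomially bounded numbers at unit cost.

### 2.2 Two tools

**Lemma 2.1 (Matrix Chernoff [Tro12]).** *Let $Z_\beta$ be independent $n\times n$ random matrices with $0\preceq Z_\beta\preceq RI$ and $\sum_\beta\mathbb EZ_\beta\succeq MI$. Then $\sum_\beta Z_\beta\succeq\frac M2I$ with probability at least $1-ne^{-M/(8R)}$.*

**Lemma 2.2 (Barvinok [Bar94]).** *In fixed dimension, the integer points of a polytope given by rational inequalities can be counted in time polynomial in the bit length of the inequalities.*

### 2.3 Model formalization

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, which form the rows of $X$. The labels are normalized so that $\|y\|_\infty=1$. The data are *$\delta$-separated* if $\|x_i\pm x_{i'}\|\ge\delta$ for all $i\ne i'$. They are *Boolean* if $\sqrt d\,x_i\in\{\pm1\}^d$ for all $i$.

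The network is
$$f(W,x)=\frac{\kappa}{\sqrt m}\sum_{r=1}^m a_r\max\{\langle w_r,x\rangle-b_r,0\},\qquad a_r\in\{\pm1\}.$$
Only $W=(w_r)$ is trained. Write $f(W)\in\mathbb R^n$ for the predictions on the data. A step of SGD picks $i\in[n]$ uniformly and sets
$$W\leftarrow W-\kappa^{-2}\,\nabla_W\tfrac12\big(f(W,x_i)-y_i\big)^2 .$$

Each initialization consists of $B=\lceil72\ln n\rceil$ independent blocks. Every neuron appears twice, once with each sign $a_r$, so $f(W_0,\cdot)=0$. We omit the block index $\beta$ when discussing one block.

**Definition 2.3 (Gaussian lattice initialization).** Let $\lambda=\delta n^{-7/k}$, and let $N\ge n/\lambda$ be a power of $4$. A block draws a standard Gaussian matrix $P\in\mathbb R^{k\times d}$ and independent uniform points $p,p'\in\mathcal C$. Its neurons have bias zero and weights
$$w_j=\frac{P^\top u_j}{\|u_j\|},\qquad u_j=\{p+jp'\},\qquad 0\le j<N .$$

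Thus $m=2BN$, and each $w_j$ has law exactly $\mathcal N(0,I_d)$. The points $u_j$ are uniform on $\mathcal C$ and pairwise independent, because $(j-j')p'$ is uniform on the torus and independent of $p+jp'$.

Put $z_i=Px_i/(2\sqrt k\,\|Px_i\|)$. Neuron $j$ initially fires on $x_i$ exactly when $\langle u_j,z_i\rangle\ge0$. For uniform $u\in\mathcal C$, the variable $\langle u,z_i\rangle$ lies in $[-\frac14,\frac14]$ and has density at most $1/\|z_i\|_\infty\le2k$.

**Definition 2.4 (Integer lattice initialization).** Let $L$ be an odd prime between $2(2n)^{1/k}$ and $4(2n)^{1/k}$. Set
$$Q=\lceil12kL^2\delta^{-2}\ln n\rceil,\qquad q=2Q+1,\qquad\lambda=\frac1{16q^2}.$$
A block draws $P\in\mathbb Z^{k\times d}$ with independent entries. An entry is *selected* with probability $\min\{1,4\ln L/(\delta^2d)\}$. Selected entries are uniform in $\{0,\dots,L-1\}$, and the others are zero. The block has a neuron with weight $\sqrt d\,P^\top u$ and bias $b$ for every
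$$u\in\{-\tfrac{L-1}2,\dots,\tfrac{L-1}2\}^k,\qquad b\in\{-Q-\tfrac12,\dots,Q-\tfrac12\}.$$

Here $m=2BqL^k$. For Boolean data put $z_i=\sqrt d\,Px_i\in\mathbb Z^k$. Neuron $(u,b)$ fires on $x_i$ when $\langle u,z_i\rangle>b$.

In both cases we take $\mu=1/(n^3m)$ and $\kappa=\lceil3\mu^{-1}\sqrt{n/\lambda}\,\rceil$. Repeating each neuron $\kappa^2$ times gives the same dynamics under the usual $1/\sqrt m$ normalization, at polynomial width.

Let $S\in\{0,1\}^{n\times m}$ record the initial activations. The rescaled Jacobian $J$ has rows $J_i=m^{-1/2}(a_rS_{ir}x_i)_{r\in[m]}$, each of norm at most $1$. The Gram matrix is
$$G=JJ^\top=XX^\top\circ K,\qquad K=SS^\top/m .$$
By the Schur product theorem, $K\succeq\lambda I$ implies $G\succeq\lambda I$. We write $\theta=\kappa(W-W_0)$ and $\theta^\star=J^\top G^{-1}y$.

### 2.4 Problem definition

**Definition 2.5.** Let $W_\infty$ be the limit of SGD started at $W_0$. Weights $W$ are *$\epsilon$-trained* if
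$$\|f(W)-y\|\le\epsilon\|y\|\quad\text{and}\quad\|W-W_\infty\|_F\le\epsilon\|W_\infty-W_0\|_F .$$

The problem is to sample $W_0$ and write down $\epsilon$-trained weights in the least total time.

### 2.5 Neural tangent kernel and data separability

The following bound is known; see [BRS26, Remark 4.7] and the work cited there. Appendix B includes the short proof.

**Lemma 2.6.** *Suppose the angle between any two of $z_1,\dots,z_n$ has sine at least $\sigma$. Let $u\neq0$ have a rotation-invariant law. Then the matrix with entries $\Pr[\langle u,z_i\rangle\ge0,\ \langle u,z_{i'}\rangle\ge0]$ has least eigenvalue $\Omega(\sigma/\sqrt{\log n})$.*

## 3 Technical Overview

**Key ideas.** A random projection to $k$ dimensions shrinks the separation by a factor of only $n^{O(1/k)}$. By Lemma 2.6, the least kernel eigenvalue loses only the same factor. So the neurons of one block may lie in a subspace of constant dimension. Within that subspace, pairwise independence is enough for a lower bound on the Gram matrix. A random arithmetic progression is pairwise independent and also has a fast Fourier transform.

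**Lattice data structure.** In the spirit of Ewald summation, we split the step function into a smooth part and a correction near its jump. For one input, the smooth part has $\tilde O(\sqrt N)$ frequencies, and the correction touches $O(\sqrt N)$ neurons on average. Hence $\sqrt N$ inputs can pass through $N$ neurons in time $\tilde O(N)$.

**Fast training algorithms.** The three parts of Theorem 1.1 use this structure differently.

- **Part 1** drops the correction and keeps $O(1/(\lambda\epsilon^2))$ frequencies. It trains the resulting infinite-width model without looking at $p$ or $p'$. Fourier transforms then give the weights of the finite network.
- **Part 2** runs SGD in phases of $\sqrt N$ steps. The data structure handles interactions between phases. Interactions within a phase are Gram entries, which are lattice point counts.
- **Part 3** uses the fact that preactivations take few values. No correction is needed, and each SGD step becomes a sparse update of a search tree.

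## 4 Convergence Analysis

**Theorem 4.1 (Convergence part of Theorem 1.1).** *Use Definition 2.3 on $\delta$-separated data, or Definition 2.4 on $\delta$-separated Boolean data. With probability $1-O(n^{-2})$ over the initialization:*

1. *$G\succeq\lambda I$.*
2. *If $\|\theta\|\le2\|\theta^\star\|$, then $W$ has the same activations on the data as $W_0$, and $f(W)=J\theta$.*
3. *SGD stays in this ball, converges almost surely to $W_\infty=W_0+\theta^\star/\kappa$, and satisfies $\mathbb E\|\theta_t-\theta^\star\|^2\le(1-\lambda/n)^t\|\theta^\star\|^2$.*

The proof uses four lemmas, proved in Appendix B.

**Separation survives projection.**

**Lemma 4.2.** *In Definition 2.3, with probability $1-O(n^{-2})$, the following holds in every block. All pairwise angles of $z_1,\dots,z_n$ have sine at least $\sigma:=\delta n^{-6/k}$. Moreover, the matrix*
$$\bar K_{ii'}=\Pr_{u\in\mathcal C}\big[\langle u,z_i\rangle\ge0,\ \langle u,z_{i'}\rangle\ge0\big]$$
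*satisfies $\bar K\succeq6\lambda I$.*

**Lattices keep the Gram matrix well conditioned.**

**Lemma 4.3.** *Fix projections satisfying Lemma 4.2. Then $K\succeq\lambda I$ with probability at least $1-n^{-2}$.*

**Lemma 4.4.** *In Definition 2.4, with probability $1-O(n^{-2})$, all the numbers $\langle u,z_i\rangle$ lie in $[-Q,Q]$, and $K\succeq\lambda I$.*

**Linear SGD converges and is stable.** The first claim below is the randomized Kaczmarz argument [SV09].

**Lemma 4.5.** *Let $J_1,\dots,J_n$ be vectors of norm at most $1$ in a Hilbert space, with Gram matrix $G\succeq\lambda I$. Let $\theta^\star$ be the least-norm solution of $J\theta=y$. For independent uniform indices $i_t$, set $\theta_0=0$ and*
$$\theta_{t+1}=\theta_t+\big(y_{i_t}-\langle J_{i_t},\theta_t\rangle\big)J_{i_t}.$$

*(a) $\|\theta_t-\theta^\star\|$ is nonincreasing, and $\mathbb E\|\theta_t-\theta^\star\|^2\le(1-\lambda/n)^t\|\theta^\star\|^2$.*

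*(b) Suppose $2T^2\zeta\le1$, and for $0\le t<T$ we compute*
$$\eta_t=y_{i_t}-\sum_{s<t}\eta_s\hat G_{t,s},\qquad|\hat G_{t,s}-G_{i_ti_s}|\le\zeta.\tag{1}$$
*Then $\sum_{t<T}|\eta_t|\le2T^2$ and $\big\|\sum_{t<T}\eta_tJ_{i_t}-\theta_T\big\|\le2T^3\zeta$.*

*Proof of Theorem 4.1.* Claim 1 follows from Lemmas 4.2–4.4. It gives $\|\theta^\star\|\le\sqrt{n/\lambda}$.

Every initial preactivation has absolute value at least $\mu$. For Gaussian neurons this fails with probability at most $nm\mu=n^{-2}$. For integer neurons the preactivations are half-integers. If $\|\theta\|\le2\|\theta^\star\|$, each neuron has moved by at most $2\sqrt{n/\lambda}/\kappa<\mu$, so no activation changes. Since $f(W_0)=0$, Claim 2 follows.

Inside this ball, SGD is the iteration of Lemma 4.5. Part (a) of that lemma keeps it in the ball and proves Claim 3. ∎

The solution also benefits from structure in the labels. Let $H$ be the usual NTK matrix of the unprojected data, with entries $\langle x_i,x_{i'}\rangle\Pr_{w\sim\mathcal N(0,I)}[\langle w,x_i\rangle\ge0,\langle w,x_{i'}\rangle\ge0]$.

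**Proposition 4.6.** *Use Definition 2.3 with any number of blocks $72\ln n\le B\le n$. With probability $0.9$,*
$$\|\theta^\star\|^2\le O\Big(1+\frac n{\lambda B}\Big)\,y^\top H^{-1}y .$$

Using $B$ blocks multiplies our running times by at most $B$. For constant $\delta$, the choice $B=\lceil n^\gamma/\lambda\rceil$ costs a factor $n^{O(\gamma)}$ and gives $\|\theta^\star\|^2/n=O(n^{-\gamma})\,y^\top H^{-1}y$. This ratio is the complexity measure in NTK generalization bounds [ADHLW19].

## 5 Running Time Analysis

**Theorem 5.1 (Running time part of Theorem 1.1).** *One can sample the initialization and output $\epsilon$-trained weights in each of the following ways.*

1. *With Definition 2.3 and a suitable $N=\Theta(n/(\lambda\epsilon^2))$, in time $\tilde O(nd/(\lambda\epsilon)^2)$, with probability $0.9$.*
2. *With Definition 2.3 and $N=\Theta(n/\lambda)$, by $\tilde O(n/\lambda)$ SGD steps of expected amortized cost $\tilde O(\sqrt N\,d)$, with probability $1-O(n^{-2})$.*
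3. *With Definition 2.4 and Boolean data, by $\tilde O(nq^2)$ SGD steps of cost $\tilde O(q^2d)$, with probability $1-O(n^{-2})$.*

*In Parts 2 and 3, the total cost of the steps also covers initialization and output.*

Appendix C proves the theorem from the lemmas below, which are proved in Appendix A. To *apply a matrix to accuracy $\zeta$* means to multiply by a matrix whose entries are within $\zeta$ of it.

**Batch products.** The first three lemmas concern one block of Definition 2.3.

**Lemma 5.2.** *Given $\xi_1,\dots,\xi_F\in\mathbb R^k$ of polynomially bounded norm, the $F\times N$ matrix $\big(\mathsf e(\langle u_j,\xi_h\rangle)\big)_{h,j}$ and its transpose can be applied to accuracy $\zeta$ in time $\tilde O(N+F)$.*

**Lemma 5.3.** *Choose $\sqrt N$ data indices independently of $p,p'$. Their $\sqrt N\times N$ activation matrix and its transpose can be applied to accuracy $\zeta$ in expected time $\tilde O(N)$.*

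**Single Gram entries.**

**Lemma 5.4.** *There is an $\tilde O(1)$-time algorithm that, given $z_i$ and $z_{i'}$, counts the neurons of a block that fire on both inputs. With probability $1-O(n^{-2})$ it is correct for all pairs and all blocks.*

**Sparse updates.** Call a function $F(\xi,\xi')$ *$s$-separable* if $|F(\xi,\xi')-A(\xi)^\top A'(\xi')|\le\zeta$ for vectors $A(\xi),A'(\xi')$ that have at most $s$ nonzero entries and can be computed in time $\tilde O(s)$.

**Lemma 5.5.** *On a polynomially bounded range, $\operatorname{sinc}(\xi-\xi')$ is $\tilde O(1)$-separable. So is $D(\xi-\xi')$, where*
$$D(t)=\frac1L\sum_{|u|\le(L-1)/2}\mathsf e(ut/L).$$

**Lemma 5.6.** *If $G=XX^\top\circ K$ and $(i,i')\mapsto K_{ii'}$ is $s$-separable, then each step of (1) takes time $\tilde O(sd)$.*

**Truncating the activation.** Let $\psi$ be the $1$-periodic function that equals $1$ on $[0,\frac12)$ and $0$ on $[-\frac12,0)$. Its Fourier coefficients satisfy $c_0=\frac12$ and $|c_\ell|\le1/|\ell|$. Let $\psi_\Lambda(t)=\sum_{|\ell|\le\Lambda}c_\ell\,\mathsf e(\ell t)$.

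Let $\mathcal H$ be the space of square-integrable functions $[B]\times\mathcal C\to\mathbb R^d$ under the uniform probability measure. Define $\mathcal J,\mathcal J_\Lambda:\mathcal H\to\mathbb R^n$ by taking their $i$-th rows to be the functions
$$(\beta,u)\mapsto\psi(\langle u,z_{\beta,i}\rangle)\,x_i\qquad\text{and}\qquad(\beta,u)\mapsto\psi_\Lambda(\langle u,z_{\beta,i}\rangle)\,x_i .$$
These operators depend on the projections but not on the points $p,p'$.

**Lemma 5.7.** *If Lemma 4.2 holds and $\Lambda\ge1/\sigma$, then $\|\mathcal J-\mathcal J_\Lambda\|^2=O(1/\Lambda)$.*

This operator norm bound has no factor of $n$, which is why so few frequencies suffice.

## 6 Conclusion

With a lattice initialization, an interpolating two-layer ReLU network can be trained in much less time than a naive forward pass takes. For constant separation, the time is almost linear in the input size at constant accuracy on real data, and at inverse-polynomial accuracy on Boolean data. The width is almost optimal in both cases.

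Two questions remain. Can the exponent $1.5$ for high accuracy on real inputs be reduced to $1$? Can a similar structure be maintained when activations change during training?

## Appendix

**Roadmap.** Appendix A proves the data structure lemmas. Appendix B completes the convergence analysis. Appendix C proves Theorem 5.1, and Appendix D derives Theorem 1.1.

Sums and products of approximations below increase errors by at most polynomial factors. We absorb these by decreasing $\zeta$. When the exact quantity is real, we take the real part of its approximation.

## A Lattice Data Structure

### A.1 Proof of Lemma 5.2

Write a frequency as $\xi=\nu+\vartheta$, with $\nu\in\mathbb Z^k$ and $\vartheta\in\mathcal C$. Write $N\langle p',\nu\rangle=\nu_0+\vartheta_0$, with $\nu_0\in\mathbb Z$ and $|\vartheta_0|\le\frac12$. Since $u_j-p-jp'\in\mathbb Z^k$,
$$\mathsf e(\langle u_j,\xi\rangle)=\mathsf e(\langle p,\nu\rangle)\cdot\mathsf e(j\nu_0/N)\cdot\mathsf e\big(\langle u_j,\vartheta\rangle+(j/N)\vartheta_0\big).$$

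The last argument is $O(1)$. Replace the last factor by its Taylor polynomial of degree $O(\log(1/\zeta))$. This polynomial is a sum of $\tilde O(1)$ products of a function of $j$ and a function of $\xi$. Each resulting matrix consists of rows of the $N$-point Fourier matrix, with a diagonal scaling on each side. One FFT applies such a matrix or its transpose. ∎

### A.2 Proof of Lemma 5.3

Let $\rho=N^{-1/2}$. Let $\psi^*$ be the convolution of $\psi$ with a Gaussian of standard deviation $\rho/\sqrt{2\ln(2/\zeta)}$. Then $|\psi^*(t)-\psi(t)|\le\zeta$ for $\rho\le|t|\le\frac14$.

The Fourier coefficients of $\psi^*$ have Gaussian decay, so $\tilde O(\sqrt N)$ of them give uniform error $\zeta$. We therefore apply the matrix $\big(\psi^*(\langle u_j,z_i\rangle)\big)$ by Lemma 5.2, using the $\tilde O(N)$ frequencies $\ell z_i$.

It remains to add $(\psi-\psi^*)(\langle u_j,z_i\rangle)$ at the entries with $|\langle u_j,z_i\rangle|<\rho$. Up to sign and error $\zeta$, each such value is a Gaussian tail probability, computable in time $\tilde O(1)$.

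To list these entries, write $j=j_1+j_2\sqrt N$ with $0\le j_1,j_2<\sqrt N$. Then
$$u_j=\{p+j_1p'\}+\{j_2\sqrt N\,p'\}-e\quad\text{for some }e\in\{-1,0,1\}^k.$$
For each $i$, sort the inner products of $z_i$ with the second summand. For each $e$ and $j_1$, use binary search to list all $j_2$ for which the displayed expression has inner product less than $\rho$ with $z_i$ in absolute value. Discard candidates with the wrong $e$.

For any candidate, $\langle u_j,z_i\rangle$ is within $\rho$ of $\langle e',z_i\rangle$ for some $e'\in\{-2,\dots,2\}^k$. By the density bound, the expected number of candidates is $O(N\rho)=O(\sqrt N)$ per input. The total expected time is $\tilde O(N)$. ∎

### A.3 Proof of Lemma 5.4

The required count is the number of points $(j,\nu)\in\mathbb Z^{1+k}$ such that $u=p+jp'-\nu$ satisfies
$$0\le j\le N-1,\qquad\|u\|_\infty\le\tfrac12,\qquad\langle u,z_i\rangle\ge0,\qquad\langle u,z_{i'}\rangle\ge0 .$$

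Except with probability $O(nm\mu)=O(n^{-2})$, every $u_j$ in every block is at least $\mu$ from the boundary of $\mathcal C$, and every $|\langle u_j,z_i\rangle|$ is at least $\mu$. On this event, rounding $p,p',z_i,z_{i'}$ to precision $\mu/(10kN)$ does not change the count. The rounded polytope has fixed dimension and bit length $\tilde O(1)$, so Lemma 2.2 applies. ∎

### A.4 Proofs of Lemmas 5.5 and 5.6

Concatenating the vectors shows that sparsities add under sums of functions. Taking tensor products shows that they multiply under products. A polynomial of degree $h$ in $\xi-\xi'$ is a sum of $h+1$ products of a function of $\xi$ and a function of $\xi'$.

**The sinc function.** Consider dyadic intervals of lengths $1,2,4,\dots$. Call two intervals of equal length *neighbors* if they coincide or are adjacent. Each pair $(\xi,\xi')$ lies in exactly one square $I\times I'$ of one of two kinds:

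- $I$ and $I'$ are neighboring unit intervals.
- $I$ and $I'$ are not neighbors, but their parents are.

A given $\xi$ or $\xi'$ takes part in $\tilde O(1)$ such squares.

On a square of the first kind, $|\xi-\xi'|\le2$, and we use the Taylor polynomial of $\operatorname{sinc}$ of degree $O(\log(1/\zeta))$. On a square of the second kind, $\xi-\xi'=\Delta+t$, where $\Delta$ is the difference of the centers, $|\Delta|\ge2$ and $|t|\le|\Delta|/2$. Truncate the geometric series for $1/(\Delta+t)$ after $O(\log(1/\zeta))$ terms, and expand $\sin\pi(\xi-\xi')$ by the subtraction formula. Giving each square its own coordinates proves the claim.

**The function $D$.** It has period $L$, so reduce both arguments to $[0,L)$ and cut this interval into six equal parts. On each of the $36$ squares, shifting $\xi'$ by a fixed multiple of $L$ ensures that $t=\xi-\xi'$ has $|t|\le2L/3$. Now $D(t)=\operatorname{sinc}(t)/\operatorname{sinc}(t/L)$. The function $1/\operatorname{sinc}$ is analytic in the open unit disc, so $1/\operatorname{sinc}(t/L)$ is within $\zeta$ of a polynomial of degree $O(\log(1/\zeta))$. This proves Lemma 5.5.

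**Sparse SGD.** Store the nonzero rows of $V=\sum_{s<t}\eta_sA'(i_s)x_{i_s}^\top$ in a balanced search tree. The sum in (1) is $A(i_t)^\top Vx_{i_t}$. Computing it and updating $V$ touch $O(s)$ rows of length $d$. This proves Lemma 5.6. ∎

### A.5 Proof of Lemma 5.7

We use a large sieve argument. Fix a block. The frequencies $\ell z_i$, for $i\in[n]$ and $|\ell|>\Lambda$, are $1/(2\sqrt k)$-separated. For equal $i$ this is immediate. For $i\ne i'$, the distance from $\ell z_i$ to the line $\mathbb Rz_{i'}$ is at least $|\ell|\sigma/(2\sqrt k)\ge1/(2\sqrt k)$.

By a packing bound in dimension $k$, the matrix $(e^{-\pi\|\xi-\xi'\|^2})$ indexed by these frequencies has row sums $O(1)$. Hence, for finitely supported coefficients $h_\xi$,
$$\int_{\mathcal C}\Big|\sum_\xi h_\xi\,\mathsf e(\langle u,\xi\rangle)\Big|^2du\le e^{\pi k/4}\int_{\mathbb R^k}e^{-\pi\|u\|^2}\Big|\sum_\xi h_\xi\,\mathsf e(\langle u,\xi\rangle)\Big|^2du=O\Big(\sum_\xi|h_\xi|^2\Big).$$

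Apply this to each coordinate of $h_{\ell z_i}=c_\ell g_ix_i$. The Fourier series of $\psi$ converges away from its jumps, so Fatou's lemma extends the bound to the infinite sum. Averaging over blocks gives
$$\|(\mathcal J-\mathcal J_\Lambda)^*g\|^2=O\Big(\|g\|^2\sum_{|\ell|>\Lambda}\ell^{-2}\Big)=O(\|g\|^2/\Lambda).\qquad∎$$

## B More Details about Convergence Analysis

### B.1 Proofs of Lemmas 2.6 and 4.2

Let $R$ be the matrix of cosines between the $z_i$. The matrix in Lemma 2.6 has entries $\frac14+\frac1{2\pi}\arcsin R_{ii'}$. The Taylor coefficients of $\arcsin$ are nonnegative, and are $\Theta(h^{-3/2})$ in odd degrees $h$. Every entrywise power $R^{\circ h}$ is positive semidefinite.

For $h\ge h_0=2\sigma^{-2}\ln(2n)$, the off-diagonal entries of $R^{\circ h}$ have absolute value at most $e^{-\sigma^2h/2}\le1/(2n)$. So $R^{\circ h}\succeq I/2$. Summing over these degrees gives the bound $\Omega(h_0^{-1/2})$, which proves Lemma 2.6.

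For Lemma 4.2, let $\alpha$ be the angle between $x_i$ and $x_{i'}$. Separation gives $\sin\alpha\ge\delta/\sqrt2$. Conditional on $Px_i$, the distance from $Px_{i'}$ to the line $\mathbb RPx_i$ is $\chi\sin\alpha$, where $\chi$ is the norm of a standard Gaussian in dimension $k-1$. We have
$$\Pr[\chi\le n^{-5/(k-1)}]\le n^{-5},\qquad\Pr\big[\|Px_{i'}\|>\sqrt k+\sqrt{8\ln n}\big]\le n^{-4}.$$
Take a union bound over all points, all pairs and at most $n$ blocks. All sines are then $\Omega(\delta n^{-5/(k-1)}/\sqrt{\log n})$, which exceeds $\sigma$.

Finally, restrict the integral defining $\bar K$ to the ball inscribed in $\mathcal C$. This can only decrease the quadratic form, and the ball has constant volume. Lemma 2.6 gives $\bar K\succeq\Omega(\sigma/\sqrt{\log n})I\succeq6\lambda I$. ∎

### B.2 Proof of Lemma 4.3

Let $s_j\in\{0,1\}^n$ be the activation vectors of one block, and let $M=\frac1N\sum_js_js_j^\top$. Then $\mathbb EM=\bar K$. Pairwise independence and $\|s_j\|^2\le n$ give, for every fixed $h$,
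$$\mathbb E\|Mh\|^2\le\|\bar Kh\|^2+\frac nN\,h^\top\bar Kh.\tag{2}$$

Put $\tau=6\lambda$ and $Z=\tau M(M+\tau I)^{-1}$. Then $0\preceq Z\preceq\tau I$ and $Z\preceq M$. Completing the square in an eigenbasis of $M$ shows that, for all $v$ and $h$,
$$v^\top Zv\ge2h^\top Mv-h^\top Mh-\|Mh\|^2/\tau .$$

For a unit vector $v$, choose $h=\frac\tau3\bar K^{-1}v$. Then $h^\top\bar Kh\le\tau/9$. Taking expectations and using (2) with $n/N\le\tau$,
$$v^\top(\mathbb EZ)v\ge\frac{2\tau}3-\frac\tau9-\frac{2\tau}9=2\lambda .$$

The blocks are independent and $K\succeq\frac1B\sum_\beta Z_\beta$. Lemma 2.1 gives $K\succeq\lambda I$, except with probability $ne^{-B/24}\le n^{-2}$. ∎

### B.3 Proof of Lemma 4.4

A row of $P$ has at most $4\delta^{-2}\ln n$ selected entries in expectation. By a Chernoff bound, it has more than $24\delta^{-2}\ln n$ with probability at most $n^{-8}$. If no row has that many, then $|\langle u,z_i\rangle|\le Q$ throughout.

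Two inputs differ in at least $\delta^2d/4$ coordinates. A row selects none of them with probability at most $1/L$. Otherwise the corresponding coordinate of $z_i-z_{i'}$ is uniform modulo $L$, since $L$ is odd. Thus
$$\Pr[z_i\equiv z_{i'}\bmod L]\le(2/L)^k\le1/(2n).$$
Call $i$ *isolated* in a block if no other $z_{i'}$ is congruent to $z_i$. This has probability at least $1/2$. Except with probability $ne^{-B/16}$, every $i$ is isolated in at least $B/4$ blocks.

For integers $t\in[-Q,Q]$, telescoping gives $\mathsf e(t/L)=\sum_bh_b\mathbf 1[t>b]$ with $|h_b|\le2$. By Cauchy–Schwarz, for $v\in\mathbb R^n$,
$$4q^2\,\mathbb E_{u,b}\Big(\sum_iv_i\mathbf 1[\langle u,z_i\rangle>b]\Big)^2\ge\mathbb E_u\Big|\sum_iv_i\,\mathsf e(\langle u,z_i\rangle/L)\Big|^2\ge\sum_{i\text{ isolated}}v_i^2 .$$
The last step is orthogonality of the characters of $\mathbb Z_L^k$. Averaging over blocks gives $4q^2\,v^\top Kv\ge\|v\|^2/4$. ∎

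### B.4 Proof of Lemma 4.5

(a) The error $\Delta_t=\theta_t-\theta^\star$ lies in the span of the $J_i$ and satisfies
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\langle J_{i_t},\Delta_t\rangle^2 .$$
The conditional expectation of the last term is $\|J\Delta_t\|^2/n\ge\lambda\|\Delta_t\|^2/n$.

(b) Put $\hat\theta_t=\sum_{s<t}\eta_sJ_{i_s}$. Then
$$\hat\theta_{t+1}=(I-J_{i_t}J_{i_t}^\top)\hat\theta_t+(y_{i_t}+e_t)J_{i_t},\qquad|e_t|\le\zeta\sum_{s<t}|\eta_s| .$$
The map $I-J_iJ_i^\top$ has norm at most $1$. Induction on $t<T$ gives $\|\hat\theta_t\|\le2t$, $|e_t|\le2T^2\zeta\le1$ and $|\eta_t|\le2t+2\le2T$. Subtracting the exact recursion gives $\|\hat\theta_T-\theta_T\|\le\sum_t|e_t|\le2T^3\zeta$. ∎

### B.5 Proof of Proposition 4.6

The proofs of Lemmas 4.2 and 4.3 cover this range of $B$. The matrix $H$ is invertible by Lemma 2.6 and the Schur product theorem. Let $h=H^{-1}y$.

The Gram matrices of the blocks are independent, have mean $H$, and lie between $0$ and $nI$. Hence
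$$\mathbb E\|J^\top h\|^2=y^\top h,\qquad\mathbb E\|Gh-y\|^2\le\frac nB\,y^\top h .$$
When $G\succeq\lambda I$, we have $\|\theta^\star\|\le\|J^\top h\|+\lambda^{-1/2}\|y-Gh\|$. Markov's inequality finishes the proof. ∎

## C More Running Time Details

Sampling $W_0$ and computing all $z_i$ take $\tilde O(md+nd)$ time in every case.

For Parts 2 and 3, it suffices to output $\theta$ with $\|\theta-\theta^\star\|\le\epsilon/\sqrt n$. Indeed, $\|J\|\le\sqrt n$ and $\|y\|\ge1$, so $\|\theta^\star\|\ge1/\sqrt n$. Theorem 4.1 then gives both conditions of Definition 2.5.

By Lemma 4.5 and Markov's inequality, running (1) for $T=\tilde O(n/\lambda)$ steps achieves half this error with probability $1-n^{-2}$, when $\zeta$ is inverse polynomial in $nT/\epsilon$. Writing out $\sum_t\eta_tJ_{i_t}$ with activations accurate to $\zeta$ adds error at most $2T^2\zeta$.

### C.1 Part 2: SGD on real inputs

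Let $S_\beta\in\{0,1\}^{n\times N}$ be the activation matrix of block $\beta$. Divide the steps into phases of length $\sqrt N$. Let $g_i$ be the sum of the $\eta_t$ with $i_t=i$ over completed phases. For each block we maintain, up to numerical error,
$$V_\beta=S_\beta^\top\operatorname{diag}(g)X\in\mathbb R^{N\times d}.$$

**Algorithm 1 (one phase).**

1. Draw the $\sqrt N$ indices of the phase.
2. For each of them compute $\frac1{BN}\sum_\beta\langle x_i,(S_\beta V_\beta)_i\rangle$, using Lemma 5.3.
3. Compute the Gram entries between all pairs of these indices, using Lemma 5.4.
4. Compute the coefficients $\eta_t$ in order from (1). Step 2 supplies the contribution of earlier phases, and Step 3 supplies the rest.
5. Update each $V_\beta$, using the transposed product of Lemma 5.3.

Steps 2 and 5 each use $Bd$ products, of expected cost $\tilde O(N)$ apiece. Step 3 uses $BN$ counts and $N$ inner products. Step 4 costs $O(N)$. A phase therefore costs $\tilde O(Nd)$, which is $\tilde O(\sqrt N\,d)$ per SGD step.

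The Gram entries used implicitly in Step 2 have error $O(\zeta)$, so Lemma 4.5(b) applies. At the end, the component of $\theta$ for neuron $r$ is $a_r/\sqrt m$ times the corresponding row of $V_\beta$. ∎

### C.2 Part 3: SGD on Boolean inputs

For integers $t,t'\in[-Q,Q]$, take the discrete Fourier expansion
$$\Pr_b[t>b,\ t'>b]=\sum_{\ell,\ell'=0}^{q-1}h_{\ell\ell'}\,\mathsf e\big((\ell t-\ell't')/q\big),\qquad|h_{\ell\ell'}|\le1 .$$
Substitute $t=\langle u,z_i\rangle$ and $t'=\langle u,z_{i'}\rangle$, and average over $u$ and the blocks:
$$K_{ii'}=\frac1B\sum_\beta\sum_{\ell,\ell'}h_{\ell\ell'}\prod_{c=1}^kD\Big(\frac Lq\big(\ell z_{\beta,i}-\ell'z_{\beta,i'}\big)_c\Big).$$
By Lemma 5.5, this function is $\tilde O(q^2)$-separable. By Lemma 5.6, an SGD step costs $\tilde O(q^2d)$.

To write the weights, let $g_i$ be the accumulated coefficients. We need $\sum_ig_ix_i\mathbf 1[\langle u,z_i\rangle>b]$ for all $u$ and $b$. Expanding each indicator in the characters of $\mathbb Z_q$ reduces this, in time $\tilde O(q^2L^kd)$, to computing
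$$\sum_ig_ix_i\,\mathsf e(\ell\langle u,z_i\rangle/q)\qquad\text{for all }u\text{ and }\ell .$$

Write $L\ell z_i/q=\nu+\vartheta$, with $\nu\in\mathbb Z^k$ and $\vartheta\in\mathcal C$. The exponential is $\mathsf e(\langle u,\nu\rangle/L)\,\mathsf e(\langle u/L,\vartheta\rangle)$. Expand the second factor as in Appendix A.1 and use the FFT on $\mathbb Z_L^k$. This costs $\tilde O((n+L^k)d)$ for each $\ell$. Since $L^k=O(n)$, the output takes $\tilde O(q^2nd)$ time in total. ∎

### C.3 Part 1: almost-linear time on real inputs

Let $\epsilon_1=\epsilon/1000$, and let $N$ be the least power of $4$ that is at least $n/(\lambda\epsilon_1^2)$. Condition on projections satisfying Lemma 4.2. By Lemma 5.7, we can choose $\Lambda=O(1/(\lambda\epsilon^2))$ with $\Lambda\ge1/\sigma$ and
$$\|\mathcal J-\mathcal J_\Lambda\|\le\epsilon_1\sqrt\lambda.\tag{3}$$
The rows of $\mathcal J$ have norm $2^{-1/2}$, and $\mathcal J\mathcal J^*\succeq6\lambda I$. So the rows of $\mathcal J_\Lambda$ have norm at most $1$, and $\mathcal J_\Lambda\mathcal J_\Lambda^*\succeq\lambda I$.

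**Step 1: train the truncated model.** Integrating over the cube gives $\mathcal J_\Lambda\mathcal J_\Lambda^*=XX^\top\circ K^\Lambda$, where
$$K^\Lambda_{ii'}=\frac1B\sum_\beta\sum_{|\ell|,|\ell'|\le\Lambda}c_\ell\,\overline{c_{\ell'}}\prod_{h=1}^k\operatorname{sinc}\big((\ell z_{\beta,i}-\ell'z_{\beta,i'})_h\big).$$
Let $A,A'$ be the vectors for $\operatorname{sinc}$ from Lemma 5.5. In each block, use
$$\sum_\ell c_\ell\bigotimes_{h=1}^kA\big((\ell z_i)_h\big)\qquad\text{and}\qquad\sum_{\ell'}\overline{c_{\ell'}}\bigotimes_{h=1}^kA'\big((\ell'z_{i'})_h\big).$$
These vectors show that $K^\Lambda$ is $\tilde O(\Lambda)$-separable.

By Lemmas 4.5 and 5.6, in time $\tilde O(n\Lambda d/\lambda)$ we find $g\in\mathbb R^n$ such that $v=\mathcal J_\Lambda^*g$ satisfies
$$\|\mathcal J_\Lambda v-y\|\le\frac{\epsilon_1\sqrt\lambda}{2\sqrt n}$$
with probability $1-n^{-2}$. Then $\frac12\le\|\mathcal J_\Lambda v\|\le\sqrt n\,\|v\|$, and therefore
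$$\|\mathcal J_\Lambda v-y\|\le\epsilon_1\sqrt\lambda\,\|v\|,\qquad\sqrt\lambda\,\|g\|\le\|v\|,\qquad\sqrt\lambda\,\|v\|\le2\|y\|.\tag{4}$$
The last two bounds use $\mathcal J_\Lambda\mathcal J_\Lambda^*\succeq\lambda I$.

**Step 2: write the weights.** If neuron $r$ has lattice point $u_j$ in block $\beta$, set
$$\theta_r=\frac{a_r}{\sqrt m}\,v(\beta,u_j)=\frac{a_r}{\sqrt m}\sum_i\sum_{|\ell|\le\Lambda}g_ic_\ell\,\mathsf e(\langle u_j,\ell z_{\beta,i}\rangle)\,x_i .$$
Lemma 5.2 computes all these vectors in time $\tilde O((N+n\Lambda)d)$. The two steps together take $\tilde O(nd/(\lambda\epsilon)^2)$ time.

**Correctness.** Step 1 does not use the points $p,p'$, so we may condition on $g$. Each entry of $J\theta$ is then an average of $BN$ pairwise independent terms, and $\mathbb EJ\theta=\mathcal Jv$. Using (3) and (4),
$$\begin{aligned}
\mathbb E\|J\theta-\mathcal Jv\|^2&\le\frac{n\|v\|^2}{BN}\le\epsilon_1^2\lambda\|v\|^2,\\
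\mathbb E\|\theta-J^\top g\|^2&=\|(\mathcal J_\Lambda-\mathcal J)^*g\|^2\le\epsilon_1^2\|v\|^2,\\
\mathbb E\|J^\top g\|^2&=\|\mathcal J^*g\|^2\le4\|v\|^2 .
\end{aligned}$$
With probability at least $0.97$, none of the three squared norms exceeds $100$ times its bound. Assume this and the event of Theorem 4.1.

By (3) and (4), $\|\mathcal Jv-y\|\le2\epsilon_1\sqrt\lambda\,\|v\|$. Hence
$$\|J\theta-y\|\le12\epsilon_1\sqrt\lambda\,\|v\|\le24\epsilon_1\|y\|.\tag{5}$$
Splitting $\theta-\theta^\star$ along the row space of $J$ and its orthogonal complement gives
$$\|\theta-\theta^\star\|\le\lambda^{-1/2}\|J\theta-y\|+\|\theta-J^\top g\|\le22\epsilon_1\|v\| .$$
Since $\langle g,\mathcal J_\Lambda v\rangle=\|v\|^2$, (4) also gives
$$\tfrac12\|v\|^2\le\langle g,y\rangle=\langle J^\top g,\theta^\star\rangle\le20\|v\|\,\|\theta^\star\| .$$
Thus $\|\theta-\theta^\star\|\le880\epsilon_1\|\theta^\star\|=0.88\,\epsilon\|\theta^\star\|$.

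The slack here and in (5) absorbs the numerical error of Step 2. By Theorem 4.1, $f(W)=J\theta$ for $W=W_0+\theta/\kappa$, so $W$ is $\epsilon$-trained. The total failure probability is at most $0.03+O(n^{-2})<0.1$. ∎

## D Combination

For Definition 2.3 we have $1/\lambda=n^{7/k}/\delta$.

- Part 1 has width $\tilde O(n^{1+7/k}\delta^{-1}\epsilon^{-2})$ and time $\tilde O(n^{1+14/k}d\,\delta^{-2}\epsilon^{-2})$.
- Part 2 has width $\tilde O(n^{1+7/k}\delta^{-1})$ and expected time $\tilde O((n/\lambda)^{3/2}d)=\tilde O(n^{1.5+10.5/k}d\,\delta^{-1.5})$.

For Definition 2.4 we have $q=\tilde O(n^{2/k}\delta^{-2})$.

- Part 3 has width $\tilde O(n^{1+2/k}\delta^{-2})$, cost per step $\tilde O(n^{4/k}d\,\delta^{-4})$, and total time $\tilde O(n^{1+8/k}d\,\delta^{-8})$.

Since $14/k\le\gamma$, Theorems 4.1 and 5.1 prove Theorem 1.1. ∎
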